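\documentclass[oneside,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\codim}{codim}

\begin{document}

\title[Morse index and global solvability of QCQP]{On the Morse index of the Lagrangian and global solvability of QCQP problems in Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that every global minimizer of a quadratically constrained quadratic programming (QCQP) problem with $m$ constraints in a Hilbert space has Fritz John multipliers for which the Hessian of the Lagrangian has Morse index at most $m-1$. No convexity, definiteness or constraint qualification is assumed, and the bound is sharp for every $m$. The same argument gives a version of the S-Lemma for arbitrary quadratic functionals. As an application, we determine all convex cones of Hessians over which the KKT-type conditions characterize global optimality: they are the cones containing no operator of index $1,\dots,m-1$.
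\end{abstract}
\maketitle

\section{Introduction}

This paper shows what remains of the KKT-type characterization of global optimality for nonconvex quadratic problems when all convexity assumptions are removed. We then use the answer to find the classes of quadratic terms for which the characterization holds in full.

Throughout, $H\ne\{0\}$ is a real Hilbert space and $m\ge1$. We study the problem
\begin{equation}\label{QCQP}\tag{QCQP}
\begin{split}
&\text{Minimize}_{x\in H}\ \ J(x):=\langle x,A_0x\rangle+2\langle b_0,x\rangle+c_J\\
&\text{s.t.}\ \ f_k(x):=\langle x,A_kx\rangle+2\langle b_k,x\rangle+c_k\le0,\quad k=1,\dots,m,
\end{split}
\end{equation}
with bounded self-adjoint operators $A_k$, vectors $b_k\in H$ and real constants $c_J,c_k$. The \emph{Slater condition} asks for a point at which $f_1,\dots,f_m$ are all negative. A feasible point $x^*$ satisfies the KKT conditions if there are $\gamma_1,\dots,\gamma_m\ge0$, possibly all zero, with
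\begin{equation}\label{KKT}\tag{KKT}
\begin{split}
&(i)\ \ \ \nabla\Big(J+\sum_{k=1}^m\gamma_kf_k\Big)(x^*)=0,\\
&(ii)\ \ \gamma_kf_k(x^*)=0,\quad k=1,\dots,m,\\
&(iii)\ A_0+\sum_{k=1}^m\gamma_kA_k\ \text{ is nonnegative}.
\end{split}
\end{equation}

Bednarczuk and Bruccola \cite{BB}, following the finite-dimensional work \cite{JLL}, put $f_0:=J-J(x^*)$ and consider the generalized image set
\begin{equation}\label{GIS}\tag{GIS}
\Omega_0:=\{(f_0(x),\dots,f_m(x))\mid x\in H\}+\operatorname{int}\R^{m+1}_+ .
\end{equation}
Their main theorem assumes that $\Omega_0$ is convex and that some combination as in $(iii)$ is nonnegative. It states that a global minimizer then has Fritz John multipliers with a nonnegative Hessian and that, under the Slater condition, \eqref{KKT} characterizes global optimality. They verify the convexity for the scalar problem (S-QCQP), where $A_k=a_kI$, when $b_0,\dots,b_m$ do not span $H$. They ask for the largest class of problems that admits the characterization.

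We measure the failure of $(iii)$ as follows.

\begin{definition}
The \emph{Morse index} $\ind q\in\{0,1,\dots,\infty\}$ of a quadratic form $q$ is the supremum of the dimensions of the finite-dimensional subspaces on which $q$ is negative definite. For a self-adjoint operator $A$, $\ind A$ is the index of $\langle x,Ax\rangle$.
\end{definition}

Let
\begin{equation}\label{eq:r}
\rho:=\max\big\{1,\ \dim\spn\{(A_k,b_k)\mid k=0,\dots,m\}\big\},\qquad r:=\min\{m,\rho\}.
\end{equation}
Our main result, Theorem \ref{th:main}, makes no assumption on the data: \emph{every global minimizer of \eqref{QCQP} has Fritz John multipliers for which the Hessian of the Lagrangian has index at most $r-1\le m-1$.} The full conclusion of \cite{BB} therefore holds as soon as small positive indices are excluded.

\begin{assumption}\label{gap}
Every linear combination of $A_0,\dots,A_m$ with nonnegative coefficients has index $0$ or index at least $r$.
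\end{assumption}

This assumption also implies that $\Omega_0$ is convex, and it is satisfied by the scalar problems of \cite{BB}. Its threshold is exact. The conditions \eqref{KKT} characterize global optimality for all Slater problems with operators in a given convex cone if and only if the cone contains no operator of index $1,\dots,m-1$ (Theorem \ref{th:cones}). This answers the question of \cite{BB} for classes defined by a convex cone of quadratic terms.

For $m=1$, the index bound is the classical S-Lemma and Mor\'e's characterization \cite{More}; see \cite{Nguyen} for the corresponding convexity theorem in Hilbert spaces. For $m=2$ and $H=\R^n$, it was proved by Yuan \cite{Yuan} for the Celis--Dennis--Tapia subproblem, and by Peng and Yuan \cite{PY} for two general constraints under regularity assumptions. We know of no earlier proof for $m\ge3$. For general $m$, the second-order theory of abnormal problems \cite{Arutyunov} gives the bound $m$, which is optimal at \emph{local} minimizers. Lowering it by one requires a global argument: for $m=1$ this step is the whole content of the S-Lemma.

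On the topological side, the closest result is that of Agrachev and Lerario \cite[Corollary 3]{AL}. It implies that if $m+1$ forms on $\R^n$ are never simultaneously nonpositive at a nonzero vector, then some convex combination of them has index at most $m$. Their spectral sequence contains finer information, but their statements do not tie the combination to a prescribed point, as a multiplier rule must.

Multiplicity is a known source of hidden convexity. In finite dimensions it explains strong duality for complex problems with two constraints \cite{BE}. It also gives strong duality for operators $A_k=B_k\otimes I_\ell$ with $\ell\ge m$ that have a positive definite nonnegative combination \cite{Beck,WK}. In infinite dimensions it underlies the S-procedure for shift-invariant forms \cite{MT,Yakubovich}. The idea of deducing convexity and duality from the lower spectrum of the combinations of the $A_k$ is due to Matveev \cite{Matveev1,Matveev2}, and Assumption \ref{gap} is a condition of this type. What we add on this side is the exact threshold, without any definiteness assumption, together with the converse statements. Other convexity criteria use the structure of the linear terms \cite{JLL,JL,Huy} or concern three homogeneous forms \cite{TuanHuy}.

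Section 2 collects the tools. Section 3 contains the generalized S-Lemma and the main theorem. Section 4 describes the classes for which \eqref{KKT} characterizes global minima, and those in which every local minimum is global.

\section{Preliminaries}

Vectors in $\R^{m+1}$ are indexed by $0,\dots,m$. Inequalities between them, strict or not, are componentwise, and $\gamma\cdot y$ and $|y|$ denote the Euclidean product and norm. We put
\[
\Delta:=\Big\{\gamma\in\R^{m+1}_+\ \Big|\ \sum_{k=0}^m\gamma_k=1\Big\},\qquad A(\gamma):=\sum_{k=0}^m\gamma_kA_k .
\]
We write $F:=(f_0,\dots,f_m)$, where $f_0(x):=\langle x,A_0x\rangle+2\langle b_0,x\rangle+c_0$, and define $\Omega_0$ by \eqref{GIS}. The constant $c_0$ is arbitrary, except that we take $f_0=J-J(x^*)$ whenever a feasible point $x^*$ is under discussion. An operator $A$ is \emph{coercive} on a subspace if $\langle x,Ax\rangle\ge\alpha\|x\|^2$ there for some $\alpha>0$.

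\subsection{Quadratic forms and their index}
A \emph{quadratic map} $Q$ on a real vector space is a map into a finite-dimensional space whose components are quadratic forms. We write $Q(z,h)$ for the associated symmetric bilinear map. For a form $q$, we put $\ker q:=\{z\mid q(z,\cdot)=0\}$. We use three standard facts.
\begin{enumerate}
\item[(I1)] If $q\ge0$ on a subspace of codimension $j$, then $\ind q\le j$. The index does not increase when a form is restricted to a subspace or replaced by a larger form.
\item[(I2)] If $q_n\to q$ on a finite-dimensional space and $\ind q_n\le j$ for all $n$, then $\ind q\le j$.
\item[(I3)] If $\ind A=j<\infty$, then, by the spectral theorem, $H=N\oplus N^\perp$ with $A$-invariant summands, where $\dim N=j$, $A$ is negative definite on $N$ and $A$ is nonnegative on $N^\perp$.
\end{enumerate}

\subsection{Separation and minimax}
We use Gordan's theorem in the following form: if a subspace $Y\subset\R^{m+1}$ contains no vector $e>0$, then $Y^\perp\cap\Delta\ne\emptyset$. We also use the minimax theorem \cite{Sion}: if $\Gamma\subset\R^{m+1}$ is nonempty, compact and convex, and $\gamma\cdot F$ is convex for all $\gamma\in\Gamma$, then
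\begin{equation}\label{eq:minimax}
\inf_{x\in H}\max_{\gamma\in\Gamma}\gamma\cdot F(x)=\max_{\gamma\in\Gamma}\inf_{x\in H}\gamma\cdot F(x).
\end{equation}
The next lemma is the argument of \cite{JLL,BB}, included for completeness.

\begin{lemma}\label{lem:sep}
\begin{enumerate}
\item[(a)] If $\Omega_0$ is convex and $F(x)<0$ has no solution, then $\gamma\cdot F\ge0$ on $H$ for some $\gamma\in\Delta$.
\item[(b)] Let $x^*$ be feasible and let the Slater condition hold. If $\gamma\cdot F\ge0$ on $H$ for some $\gamma\in\Delta$, then $x^*$ satisfies \eqref{KKT}.
\item[(c)] A feasible point satisfying \eqref{KKT} is a global minimizer.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $0\notin\Omega_0$, there is $\gamma\ne0$ with $\gamma\cdot(F(x)+y)\ge0$ for all $x\in H$ and $y>0$. Large $y$ give $\gamma\ge0$, and $y\to0$ gives $\gamma\cdot F\ge0$. Now normalize $\gamma$.

(b) Evaluation at a Slater point gives $\gamma_0>0$. Since $F(x^*)\le0$, all products $\gamma_kf_k(x^*)$ vanish. Hence $x^*$ minimizes $\gamma\cdot F$ over $H$, so the gradient vanishes at $x^*$ and $A(\gamma)$ is nonnegative. Divide by $\gamma_0$.

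(c) The function $\mathcal L:=J+\sum_{k\ge1}\gamma_kf_k$ is convex and stationary at $x^*$. Thus $J(x)\ge\mathcal L(x)\ge\mathcal L(x^*)=J(x^*)$ for every feasible $x$.
\end{proof}

\subsection{Regular values and parity}
We need two results from differential topology \cite[\S\S2--4]{Milnor}. By Sard's theorem, the critical values of a smooth map between finite-dimensional manifolds form a null set. By the mod $2$ degree theorem, if a smooth map goes from a compact manifold without boundary to a connected manifold of the same dimension, then the number of preimages has the same parity for all regular values.

\begin{lemma}\label{lem:parity}
Let $E_0=N\oplus\R\bar z$, with $\bar z\neq 0$, and $Y_0$ be Euclidean spaces such that $\dim N=\dim Y_0\ge1$. Let $R:E_0\to Y_0$ be a quadratic map such that $R(\bar z)=0$ and $h\mapsto R(\bar z,h)$ is injective on $N$. Then $R$ has a zero outside $\R\bar z$.
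\end{lemma}

\begin{proof}
The formula $\varphi([z]):=R(z)/\|z\|^2$ defines a smooth map from the projective space of $E_0$ to $Y_0$, and these manifolds have the same dimension. The image of $\varphi$ is compact, so some point has no preimage. Hence every regular value has an even number of preimages.

In the chart $N\ni h\mapsto[\bar z+h]$, the differential of $\varphi$ at $[\bar z]$ is the invertible map $h\mapsto2R(\bar z,h)/\|\bar z\|^2$. If $[\bar z]$ were the only zero, then $0$ would be a regular value with one preimage.
\end{proof}

\section{Global minima characterization for general (QCQP)}

We begin with a finite-dimensional extremal problem. Steps 1--3 of the proof below are local. As in \cite{Arutyunov}, they perturb the problem to a regular one and rely on the semicontinuity of the index. Step 4 is global and lowers the index by one. For $r=1$ it reduces to the familiar device of passing to the second intersection of a line with a quadric.

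In Lemma \ref{lem:key} and Proposition \ref{prop:forms}, $r$ is any positive integer.

\begin{lemma}\label{lem:key}
Let $E$ be a Euclidean space with unit sphere $S$. Let $Y\subset\R^{m+1}$ be a subspace of dimension at most $r+1$ that contains a vector $e>0$. Let $Q:E\to Y$ be a quadratic map, let $v\in Y$, and suppose that
\begin{equation}\label{eq:hyp}
Q(z)\le0\ \text{ for no }z\in S,\qquad Q(z)<v\ \text{ for some }z\in S.
\end{equation}
Then there is $(\bar z,\bar s,\gamma)\in S\times[0,1]\times\Delta$ such that $Q(\bar z)\le\bar sv$, $\gamma\cdot v\ge0$, and the form
\begin{equation}\label{eq:form}
\gamma\cdot Q-\bar s\,(\gamma\cdot v)\|\cdot\|^2
\end{equation}
has $\bar z$ in its kernel and has index at most $r-1$.
\end{lemma}

\begin{proof}
Define $G:S\times\R\to Y$ by $G(z,s):=Q(z)-sv$. For a nonempty set $K\subset\{0,\dots,m\}$, let $\pi_K$ be the projection onto the coordinates in $K$, and put $Y_K:=\pi_KY$.

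\emph{Step 1. Reduction to the regular case.} Each $\pi_K:Y\to Y_K$ is a linear surjection, so preimages of null sets are null. By Sard's theorem, almost every $u\in Y$ has the property that $\pi_Ku$ is a regular value of $\pi_KG:S\times\R\to Y_K$ for all $K$. Choose such points $u_n\to0$.

Since $S$ is compact, the maps $Q-\|\cdot\|^2u_n$ satisfy \eqref{eq:hyp} for large $n$. If the conclusion holds for these maps, it holds for $Q$, by (I2) and the compactness of $S\times[0,1]\times\Delta$. We may therefore assume that $0$ is a regular value of every $\pi_KG$.

\emph{Step 2. The multiplier.} Let $(\bar z,\bar s)$ minimize $s$ over the nonempty compact set
\[
\{(z,s)\in S\times[0,1]\mid G(z,s)\le0\}.
\]
By \eqref{eq:hyp}, $0<\bar s<1$. Put $P(z):=Q(z)-\bar s\|z\|^2v$. Then
\begin{equation}\label{eq:nosol}
P(z)<0\ \text{ has no solution in }E,
\end{equation}
because a solution, once normalized, would allow us to decrease $\bar s$. In particular, the active set $K:=\{k\mid G_k(\bar z,\bar s)=0\}$ is nonempty.

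By Step 1, the differential of $\pi_KG$ at $(\bar z,\bar s)$ is onto $Y_K$, so it takes the value $-\pi_Ke<0$. This is the Mangasarian--Fromovitz condition. The multiplier rule, applied in a chart, gives $\lambda\in\R_+^{m+1}$ vanishing outside $K$ such that $(\bar z,\bar s)$ is a critical point of $s+\lambda\cdot G(z,s)$ on $S\times\R$.

Put $p:=\lambda\cdot P$. Differentiation in $s$ gives $\lambda\cdot v=1$, and differentiation in $z$ gives $p(\bar z,h)=0$ for $h\perp\bar z$. Since also $p(\bar z)=0$, we have $\bar z\in\ker p$. For $\gamma:=\lambda/\sum_k\lambda_k$, the form \eqref{eq:form} is a positive multiple of $p$. It remains to prove that $\ind p\le r-1$.

\emph{Step 3. The local estimate.} Let
\[
T:=\{h\in E\mid\pi_KP(\bar z,h)=0\}.
\]
We claim that $p\ge0$ on $T$. Since $\bar z\in T\cap\ker p$, it is enough to consider $h\in T$ with $h\perp\bar z$. Then $(h,0)$ is tangent at $(\bar z,\bar s)$ to the manifold $\{\pi_KG=0\}$. Take a smooth curve $(z(t),s(t))$ in this manifold that starts at $(\bar z,\bar s)$ with velocity $(h,0)$.

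For small $t$ the curve is feasible for the problem of Step 2, so $s(t)\ge\bar s$. Moreover,
\[
0=\lambda\cdot G(z(t),s(t))=p(z(t))+\bar s-s(t).
\]
Hence $p(z(t)-\bar z)=p(z(t))\ge0$. Dividing by $t^2$ and letting $t\to0$, we get $p(h)\ge0$.

The linear map $h\mapsto\pi_KP(\bar z,h)$ takes its values in the subspace of $Y_K$ orthogonal to $\pi_K\lambda$. This subspace is proper, because $\lambda\cdot e>0$. By (I1),
\begin{equation}\label{eq:chain}
\ind p\le\codim T\le\dim Y_K-1\le\dim Y-1\le r.
\end{equation}

\emph{Step 4. Exclusion of the index $r$.} Suppose that $\ind p=r$. Then equality holds throughout \eqref{eq:chain}. Thus $\dim Y=r+1$ and $\pi_K$ is injective on $Y$, which gives $P(\bar z)=0$.

Let $N$ be an $r$-dimensional subspace on which $p$ is negative definite. By Step 3, $N\cap T=\{0\}$, and in particular $\bar z\notin N$. Consider the quadratic map
\[
R:N\oplus\R\bar z\to Y\cap\lambda^\perp,\qquad R(z):=P(z)-\frac{p(z)}{\lambda\cdot e}\,e .
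\]
Its target has dimension $r$, and $R(\bar z)=0$. For $h\in N\setminus\{0\}$ we have $R(\bar z,h)=P(\bar z,h)\ne0$, since $h\notin T$. By Lemma \ref{lem:parity}, $R(z)=0$ for some $z=\alpha\bar z+h$ with $h\in N\setminus\{0\}$. Then $p(z)=p(h)<0$, and so
\[
P(z)=\frac{p(z)}{\lambda\cdot e}\,e<0 .
\]
This contradicts \eqref{eq:nosol}.
\end{proof}

\begin{proposition}\label{prop:forms}
Let $Q=(q_0,\dots,q_m)$ be a quadratic map on a real vector space $X$, with $\dim\spn\{q_0,\dots,q_m\}\le r+1$. Suppose that $Q(z)<0$ has no solution, and let $z_0\in X\setminus\{0\}$.
\begin{enumerate}
\item[(a)] There is $\gamma\in\Delta$ with $\ind(\gamma\cdot Q)\le r-1$ and $\gamma\cdot Q(z_0)\ge0$.
\item[(b)] If $Q(z_0)\le0$, there is $\gamma\in\Delta$ with $\ind(\gamma\cdot Q)\le r-1$ and $z_0\in\ker(\gamma\cdot Q)$.
\end{enumerate}
\end{proposition}

\begin{proof}
First let $X$ be finite-dimensional, and choose an inner product with $\|z_0\|=1$. Put $Y:=\spn Q(X)$. Then $Y^\perp=\{\gamma\mid\gamma\cdot Q\equiv0\}$, so $\dim Y\le r+1$. If $Y$ contains no vector $e>0$, Gordan's theorem gives $\gamma\in\Delta$ with $\gamma\cdot Q\equiv0$, and both claims hold. Otherwise fix such a vector $e$, and let $\eta>0$.

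For (a), take
\[
Q_\eta:=Q+\eta\|\cdot\|^2e,\qquad v_\eta:=Q(z_0)+2\eta e .
\]
These data satisfy \eqref{eq:hyp}: on $S$, the inequality $Q_\eta(z)\le0$ would imply $Q(z)<0$, and $Q_\eta(z_0)<v_\eta$. Lemma \ref{lem:key} gives $\gamma_\eta\in\Delta$ with $\gamma_\eta\cdot v_\eta\ge0$. The form $\gamma_\eta\cdot Q_\eta$ therefore dominates the corresponding form \eqref{eq:form}, so its index is at most $r-1$. By (I2), any cluster point of $\gamma_\eta$ as $\eta\to0$ satisfies (a).

For (b), put $\sigma(z):=\|z\|^2-\langle z,z_0\rangle^2\ge0$ and take
\[
Q_\eta:=Q+(\eta^2\|\cdot\|^2+\eta\sigma)e,\qquad v_\eta:=2\eta^2e .
\]
Since $Q(z_0)\le0$ and $\sigma(z_0)=0$, condition \eqref{eq:hyp} holds again. Let $(z_\eta,s_\eta,\gamma_\eta)$ be given by Lemma \ref{lem:key}. From $Q_\eta(z_\eta)\le s_\eta v_\eta\le v_\eta$ we get
\[
Q(z_\eta)\le\eta\,(\eta-\sigma(z_\eta))\,e .
\]
As $Q(z_\eta)<0$ is impossible, $\sigma(z_\eta)\le\eta$. Along a sequence $\eta\to0$ we thus have $z_\eta\to\pm z_0$ and $\gamma_\eta\to\gamma\in\Delta$. The corresponding forms \eqref{eq:form} converge to $\gamma\cdot Q$, and (b) follows from (I2).

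Now let $X$ be arbitrary, and fix one of the two claims. For each finite-dimensional subspace $E\ni z_0$, let $\Lambda_E$ be the set of $\gamma\in\Delta$ that satisfy the claim for $Q|_E$. We have shown that $\Lambda_E\ne\emptyset$. It is closed by (I2), and $\Lambda_{E+E'}\subset\Lambda_E\cap\Lambda_{E'}$ by (I1). Since $\Delta$ is compact, some $\gamma$ belongs to every $\Lambda_E$. Both the index bound and the kernel condition are tested on finite-dimensional subspaces, so $\gamma$ satisfies the claim on $X$.
\end{proof}

From now on $r$ is given by \eqref{eq:r}; note that it does not depend on the constants $c_k$. We apply Proposition \ref{prop:forms} on $X=H\times\R$ to the forms
\begin{equation}\label{eq:hom}
q_k(x,t):=\langle x,A_kx\rangle+2t\langle b_k,x\rangle+c_kt^2,\qquad k=0,\dots,m.
\end{equation}
They span a space of dimension at most $\min\{m+1,\rho+1\}=r+1$, and $\ind A(\gamma)\le\ind(\gamma\cdot Q)$ by (I1). If $Q(x,t)<0$, we may assume $t\ne0$ by continuity, and then $F(x/t)<0$. Hence the proposition applies whenever $F(x)<0$ has no solution.

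\begin{theorem}[Generalized S-Lemma]\label{th:S}
For arbitrary quadratic functionals $f_0,\dots,f_m$, exactly one of the following holds:
\begin{enumerate}
\item[(i)] $F(x)<0$ for some $x\in H$;
\item[(ii)] for each $x\in H$ there is $\gamma\in\Delta$ with $\gamma\cdot F(x)\ge0$ and $\ind A(\gamma)\le r-1$.
\end{enumerate}
Under Assumption \ref{gap}, the set $\Omega_0$ is convex and {\rm(ii)} can be replaced by
\begin{enumerate}
\item[(ii$'$)] there is $\gamma\in\Delta$ with $\gamma\cdot F(x)\ge0$ for all $x\in H$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (i) excludes both (ii) and (ii$'$). If (i) fails, Proposition \ref{prop:forms}(a) with $z_0=(x,1)$ gives (ii).

Under Assumption \ref{gap}, the multipliers in (ii) belong to the compact convex set
\[
\Gamma:=\{\gamma\in\Delta\mid A(\gamma)\text{ is nonnegative}\}.
\]
So if (ii) holds, then $\Gamma\ne\emptyset$ and the left side of \eqref{eq:minimax} is nonnegative. This gives (ii$'$).

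Finally, let $u\notin\Omega_0$. Then $F(x)-u<0$ has no solution, and Assumption \ref{gap} also holds for $F-u$. Hence $\gamma\cdot F\ge\gamma\cdot u$ on $H$ for some $\gamma\in\Delta$. The open half-space $\{y\mid\gamma\cdot y>\gamma\cdot u\}$ contains $\Omega_0$ but not $u$. Thus $\Omega_0$ is an intersection of half-spaces (or the whole space), and so it is convex.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
Let $x^*$ be a global minimizer of an arbitrary problem \eqref{QCQP}. Then there is $\gamma\in\Delta$ such that
\begin{equation}\label{FJ}
\begin{split}
&(i)\ \ \ \nabla\Big(\gamma_0J+\sum_{k=1}^m\gamma_kf_k\Big)(x^*)=0,\\
&(ii)\ \ \gamma_kf_k(x^*)=0,\quad k=1,\dots,m,\\
&(iii)\ \ind\Big(\sum_{k=0}^m\gamma_kA_k\Big)\le r-1\le m-1 .
\end{split}
\end{equation}
If Assumption \ref{gap} and the Slater condition hold, then a feasible point is a global minimizer if and only if it satisfies \eqref{KKT}.
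\end{theorem}

\begin{proof}
With $f_0=J-J(x^*)$, the system $F(x)<0$ has no solution. The point $z_0:=(x^*,1)$ satisfies $Q(z_0)=F(x^*)\le0$. Proposition \ref{prop:forms}(b) gives $\gamma\in\Delta$ such that $(iii)$ holds and $z_0\in\ker(\gamma\cdot Q)$.

Pairing $z_0$ with the vectors $(h,0)$ gives $A(\gamma)x^*+\sum_k\gamma_kb_k=0$, which is $(i)$. Pairing $z_0$ with itself gives $\gamma\cdot F(x^*)=0$. All terms of this sum are nonpositive, so $(ii)$ follows.

Under Assumption \ref{gap}, condition $(iii)$ forces $A(\gamma)$ to be nonnegative. Then $\gamma\cdot F$ is convex, and it vanishes at $x^*$ together with its gradient. Hence $\gamma\cdot F\ge0$ on $H$, and parts (b) and (c) of Lemma \ref{lem:sep} complete the proof.
\end{proof}

\begin{example}\label{ex:sharp}
Let $\ind A=j$ with $1\le j\le m-1$, and let $u_1,\dots,u_j$ be an orthonormal basis of the subspace $N$ in (I3). Consider
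\[
\text{Minimize }\langle x,Ax\rangle\quad\text{s.t.}\quad-\langle u_i,x\rangle\le0\ \ (i=1,\dots,j),\qquad\sum_{i=1}^j\langle u_i,x\rangle-1\le0,
\]
and let the remaining $m-j-1$ constraints be $-1\le0$. The Slater condition holds. The feasible set is the sum of $N^\perp$ and a compact simplex in $N$. By (I3), a minimizer $x^*$ over the simplex is a global minimizer.

Let $\gamma\in\Delta$ satisfy $(i)$ and $(ii)$ of \eqref{FJ}. If $\gamma_0=0$, then $\gamma\cdot F$ is affine and vanishes at $x^*$ together with its gradient. It is then identically zero, which is impossible at a Slater point. Hence $\gamma_0>0$, and $A(\gamma)=\gamma_0A$ has index $j$. In particular, \eqref{KKT} fails at $x^*$. The case $j=m-1$ shows that the bound $m-1$ in Theorem \ref{th:main} is attained.\qed
\end{example}

\begin{remark}\label{rem:local}
A local minimizer $x^*$ becomes global after adding the constraint $\|x-x^*\|^2\le\varepsilon$ with small $\varepsilon>0$. This constraint is inactive, so its multiplier is zero. Theorem \ref{th:main} for $m+1$ constraints thus recovers the known bound $\ind A(\gamma)\le m$ at local minimizers.
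\end{remark}

\begin{remark}
Suppose that Assumption \ref{gap} and the Slater condition hold, and that the optimal value $J^*$ is finite but possibly not attained. Theorem \ref{th:S} with $f_0=J-J^*$ gives $\gamma\cdot F\ge0$ with $\gamma_0>0$. So there is no duality gap, and the Lagrangian dual problem has a solution.
\end{remark}

\section{Global minima characterization for classes of (QCQP)}

Convex problems and scalar problems are both obtained by restricting the operators $A_k$ to a convex cone and leaving the other data free. We first decide which cones admit the characterization by \eqref{KKT}.

\begin{theorem}\label{th:cones}
Fix $m\ge1$, and let $\mathcal A\ni0$ be a convex cone of bounded self-adjoint operators on $H$. The following statements are equivalent, where {\rm(b)--(d)} are required for all $A_0,\dots,A_m\in\mathcal A$ and all linear and constant terms.
\begin{enumerate}
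\item[(a)] No operator in $\mathcal A$ has index in $\{1,\dots,m-1\}$.
\item[(b)] The set $\Omega_0$ is convex.
\item[(c)] If $F(x)<0$ has no solution, then $\gamma\cdot F\ge0$ on $H$ for some $\gamma\in\Delta$.
\item[(d)] If the Slater condition holds, the global minimizers of \eqref{QCQP} are exactly the feasible points satisfying \eqref{KKT}.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $A(\gamma)\in\mathcal A$ for $\gamma\ge0$ and $r\le m$, statement (a) implies Assumption \ref{gap}. Theorem \ref{th:S} then gives (b). Lemma \ref{lem:sep} gives (b)$\Rightarrow$(c)$\Rightarrow$(d). If some $A\in\mathcal A$ violates (a), then Example \ref{ex:sharp}, which uses only the operators $A$ and $0$, violates (d).
\end{proof}

Excluding one more value of the index removes all local minima that are not global.

\begin{theorem}\label{th:local}
Let $m$ and $\mathcal A$ be as in Theorem \ref{th:cones}. The following are equivalent.
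\begin{enumerate}
\item[(a)] No operator in $\mathcal A$ has index in $\{1,\dots,m\}$.
\item[(b)] For every problem \eqref{QCQP} with operators in $\mathcal A$ that satisfies the Slater condition, every local minimizer is global.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (a), and let $x^*$ be a local minimizer. The multiplier of Remark \ref{rem:local} has $\ind A(\gamma)=0$. As in the proof of Theorem \ref{th:main}, $\gamma\cdot F\ge0$ on $H$. By Lemma \ref{lem:sep}, $x^*$ is a global minimizer.

Conversely, let $A\in\mathcal A$ have index $j\in\{1,\dots,m\}$, and let $u_1,\dots,u_j$ be an orthonormal basis of the subspace $N$ in (I3). Minimize
\[
J(x):=\langle x,Ax\rangle+\sum_{i=1}^j\langle u_i,x\rangle
\]
subject to $-\langle u_i,x\rangle\le0$ for $i=1,\dots,j$ and to $m-j$ constraints $-1\le0$. The Slater condition holds. If $x$ is feasible and $y$ is its projection onto $N$, then $J(x)\ge\|y\|-\|A\|\|y\|^2$. So $0$ is a local minimizer. It is not global, because $J(tu_1)\to-\infty$ as $t\to+\infty$.
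\end{proof}

Example \ref{ex:sharp} uses affine constraints. The next theorem shows that the index bound remains exact when all the operators are prescribed, provided that one of their convex combinations is coercive.

\begin{theorem}\label{th:fixed}
Let $\dim H\ge m$. Fix $A_0,\dots,A_m$ such that $A(\mu)$ is coercive on $H$ for some $\mu\in\Delta$.
\begin{enumerate}
\item[(1)] Let $\gamma\in\Delta$, $\gamma>0$. Suppose that $A(\gamma)$ is not nonnegative, but is coercive on a closed subspace of codimension at most $m-1$. Then the linear and constant terms can be chosen so that the Slater condition holds, $x^*=0$ is the only global minimizer, and $\gamma$ is the only element of $\Delta$ satisfying $(i)$ of \eqref{FJ}.
\item[(2)] Each of the statements {\rm(b), (c), (d)} of Theorem \ref{th:cones} holds for these operators and all linear and constant terms if and only if $\ind A(\gamma)\notin\{1,\dots,m-1\}$ for all $\gamma\in\Delta$.
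\end{enumerate}
\end{theorem}

\begin{proof}
(1) By shrinking the given subspace, we obtain a closed subspace $V$ of codimension exactly $m-1$ on which $\langle x,A(\gamma)x\rangle\ge\alpha\|x\|^2$, with $\alpha>0$. Since $\dim H\ge m$, there is a unit vector $u\in V$. Let $\Pi$ be the orthogonal projection onto $V^\perp$.

The points $\gamma,\mu\in\Delta$ are distinct, so $W:=\gamma^\perp\cap\mu^\perp$ has dimension $m-1$. Choose a linear isometry $U:V^\perp\to W$ and a unit vector $w\in\gamma^\perp\cap W^\perp$. For $t>0$ define
\[
Lx:=t\,U\Pi x+\langle u,x\rangle w,\qquad F(x):=\big(\langle x,A_kx\rangle\big)_{k=0}^m+Lx,\qquad J:=f_0 .
\]
The range of $L$ is $\gamma^\perp$, so $\gamma$ is the only element of $\Delta$ for which stationarity holds at $0$. Since $\gamma_0>0$, there is $y\in H$ with $(Ly)_k=-1$ for $k=1,\dots,m$. Small positive multiples of $y$ are Slater points.

Since $F(0)=0$, it remains to show that, for large $t$, no $x\ne0$ satisfies $F(x)\le0$. Let $x$ be such a point. The constants $C_i$ below do not depend on $t$ or $x$. From
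\[
0\ge\mu\cdot F(x)=\langle x,A(\mu)x\rangle+\langle u,x\rangle\,\mu\cdot w
\]
and coercivity, we get $\|x\|\le C_1$. Next,
\begin{equation}\label{eq:sum}
\sum_{k=0}^m\gamma_k|f_k(x)|=-\gamma\cdot F(x)=-\langle x,A(\gamma)x\rangle .
\end{equation}
As $\gamma>0$, this gives $|F(x)|\le C_2\|x\|^2$. Therefore
\[
t\|\Pi x\|\le|Lx|\le C_3\|x\|^2\le C_1C_3\|x\|.
\]
For large $t$ it follows that
\[
\langle x,A(\gamma)x\rangle\ge\alpha\big(\|x\|^2-\|\Pi x\|^2\big)-3\|A(\gamma)\|\,\|x\|\,\|\Pi x\|>0,
\]
which contradicts \eqref{eq:sum}.

(2) The index condition implies (b) by Theorem \ref{th:S}, and (b)$\Rightarrow$(c)$\Rightarrow$(d) by Lemma \ref{lem:sep}. Conversely, suppose that $1\le\ind A(\gamma')\le m-1$ for some $\gamma'\in\Delta$, and take $N$ as in (I3). Coercivity is preserved by small perturbations, so we may assume $\mu>0$.

Put $\gamma:=(1-\tau)\gamma'+\tau\mu$ with small $\tau>0$. Then $\gamma>0$, and $A(\gamma)$ is negative definite on $N$ and coercive on $N^\perp$. In the problem given by (1), the global minimizer violates \eqref{KKT}. So (d) fails.
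\end{proof}

\begin{remark}
Coercivity cannot be dropped in Theorem \ref{th:fixed}. If $m\ge2$ and all the $A_k$ equal one operator of index $1$, then $\Omega_0=\R^{m+1}$ for all data, although the index condition fails.
\end{remark}

\begin{example}[Scalar problems]
For $\mathcal A=\R I$, the only indices are $0$ and $\dim H$. Hence \eqref{KKT} characterizes global optimality for all scalar Slater problems if and only if $\dim H\ge m$. All their local minimizers are global if and only if $\dim H>m$.

For an individual problem, put $\bar m:=\dim\spn\{b_0,\dots,b_m\}$. Then $\rho\le\bar m+1$, so Assumption \ref{gap} holds whenever
\[
\dim H\ge\min\{m,\bar m+1\}.
\]
This contains the results of \cite[Section 4]{BB}, which require $\dim H\ge\bar m+1$.\qed
\end{example}

\begin{example}[Operator algebras]
Let $\mathcal A$ consist of the self-adjoint elements of a norm-closed algebra $\mathcal B$ of operators on $H$. Then Theorem \ref{th:cones}(a) holds if and only if $\mathcal B$ contains no orthogonal projection of rank $1,\dots,m-1$.

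Indeed, if $\Pi$ is such a projection, then $-\Pi$ violates (a). Conversely, if $A\in\mathcal A$ has finite positive index, its negative spectrum is a finite set. The projection onto the subspace $N$ in (I3) is then a norm limit of polynomials in $A$ without constant term, so it belongs to $\mathcal B$.

This gives the exact ranges $m\le\ell$ for the operators $B\otimes I_\ell$, $m\le2$ for complex-linear operators and $m\le4$ for quaternion-linear operators. These hold in any dimension and without definiteness; compare \cite{Beck,BE,WK}. Every $m$ is allowed when $\mathcal B$ has no nonzero operator of finite rank, as for multiplication operators on $L^2(0,1)$; compare \cite{MT,Matveev1}.\qed
\end{example}

\begin{example}[A class without tensor structure]
Let $M_a$ be left multiplication by an octonion $a$ on $\R^8$, so that $M_a^TM_a=|a|^2I$. On $H=\R^{16}$, let $\mathcal A$ be the linear space of the matrices
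\[
\begin{pmatrix}\alpha I&M_a\\M_a^T&\beta I\end{pmatrix},\qquad\alpha,\beta\in\R,\quad a\in\R^8 .
\]
The eigenvalues are those of $\left(\begin{smallmatrix}\alpha&|a|\\|a|&\beta\end{smallmatrix}\right)$, each repeated eight times. The indices are therefore $0$, $8$ and $16$, and the statements of Theorem \ref{th:cones} hold exactly for $m\le8$. The left multiplications generate the algebra of all real $8\times8$ matrices, so $\mathcal A$ generates all $16\times16$ matrices. Its elements thus have no common form $B\otimes I_\ell$ with $\ell>1$.\qed
\end{example}

\section{Conclusions}

By Theorem \ref{th:main}, removing the convexity of $\Omega_0$ from the multiplier rule of \cite{BB} costs at most $m-1$ negative directions in the Hessian of the Lagrangian, and this number is exact. Theorems \ref{th:cones} and \ref{th:fixed} turn the bound into a necessary and sufficient condition for the characterization by \eqref{KKT}, both for convex cones of operators and for fixed operators with a coercive combination. Classes that also restrict the linear terms, such as the $Z$-matrix problems of \cite{JLL}, are subject to the index bound but are not covered by this classification.

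\begin{thebibliography}{99}

\bibitem{AL} A. Agrachev and A. Lerario, Systems of quadratic inequalities, \emph{Proc. London Math. Soc.} 105 (2012), 622--660; arXiv:1012.5731.

\bibitem{Arutyunov} A. V. Arutyunov, \emph{Optimality Conditions: Abnormal and Degenerate Problems}, Kluwer, 2000.

\bibitem{Beck} A. Beck, Quadratic matrix programming, \emph{SIAM J. Optim.} 17 (2007), 1224--1238.

\bibitem{BE} A. Beck and Y. C. Eldar, Strong duality in nonconvex quadratic optimization with two quadratic constraints, \emph{SIAM J. Optim.} 17 (2006), 844--860.

\bibitem{BB} E. M. Bednarczuk and G. Bruccola, On global solvability of a class of possibly nonconvex QCQP problems in Hilbert spaces, arXiv:2302.07004 (2023).

\bibitem{Huy} N. Q. Huy, N. H. Hung, T. V. Nghi, H. N. Tuan and N. V. Tuyen, Hidden convexity of quadratic systems and its application to quadratic programming, arXiv:2601.13511 (2026).

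\bibitem{JLL} V. Jeyakumar, G. M. Lee and G. Li, Alternative theorems for quadratic inequality systems and global quadratic optimization, \emph{SIAM J. Optim.} 20 (2009), 983--1001.

\bibitem{JL} V. Jeyakumar and G. Li, Trust-region problems with linear inequality constraints: exact SDP relaxation, global optimality and robust optimization, \emph{Math. Program.} 147 (2014), 171--206.

\bibitem{Matveev1} A. S. Matveev, Spectral approach to duality in nonconvex global optimization, \emph{SIAM J. Control Optim.} 36 (1998), 336--378.

\bibitem{Matveev2} A. S. Matveev, On the convexity of the images of quadratic mappings, \emph{St. Petersburg Math. J.} 10 (1999), 343--372.

\bibitem{MT} A. Megretski and S. Treil, Power distribution inequalities in optimization and robustness of uncertain systems, \emph{J. Math. Systems Estim. Control} 3 (1993), 301--319.

\bibitem{Milnor} J. W. Milnor, \emph{Topology from the Differentiable Viewpoint}, University Press of Virginia, 1965.

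\bibitem{More} J. J. Mor\'e, Generalizations of the trust region problem, \emph{Optim. Methods Softw.} 2 (1993), 189--209.

\bibitem{Nguyen} H.-Q. Nguyen, The joint range of quadratic mapping on Hilbert space, arXiv:2512.06437 (2025).

\bibitem{PY} J.-M. Peng and Y. Yuan, Optimality conditions for the minimization of a quadratic with two quadratic constraints, \emph{SIAM J. Optim.} 7 (1997), 579--594.

\bibitem{Sion} M. Sion, On general minimax theorems, \emph{Pacific J. Math.} 8 (1958), 171--176.

\bibitem{TuanHuy} H. N. Tuan and N. Q. Huy, Hidden convexity of the joint range of three quadratic forms and applications, arXiv:2610.30706 (2026).

\bibitem{WK} A. L. Wang and F. K{\i}l{\i}n\c{c}-Karzan, On semidefinite descriptions for convex hulls of quadratic programs, arXiv:2403.04752 (2024).

\bibitem{Yakubovich} V. A. Yakubovich, Nonconvex optimization problem: the infinite-horizon linear-quadratic control problem with quadratic constraints, \emph{Systems Control Lett.} 19 (1992), 13--22.

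\bibitem{Yuan} Y. Yuan, On a subproblem of trust region algorithms for constrained optimization, \emph{Math. Program.} 47 (1990), 53--63.

\end{thebibliography}
\end{document}
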